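\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newenvironment{proofbox}{\begin{framed}}{\end{framed}}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fbar}{\overline{\mathbb{F}}_p}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\RS}{\mathrm{RS}}

\title{Proximity Gaps Fail at Constant Distance from Capacity\\
on Subgroups of Bounded Index in Prime Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider the Reed--Solomon code of rate $\rho$ over $\F_{p^e}$, $e\ge1$, evaluated on the subgroup of index $M$ in $\F_p^\times$. Fix $\rho$, $M$ and $e$, and suppose that $p$ is large and that the length is divisible by a suitable constant power of two. We prove that proximity gaps fail at a constant distance $\Omega_\rho((Me)^{-2})$ below capacity: there is a line on which every point but one is close to the code, while the distance of the remaining point is within one coordinate of the covering radius.
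\end{abstract}

\section{Introduction}

A code has a proximity gap at radius $\delta$ if a line $f+zg$ cannot contain many words that are $\delta$-close to the code unless all of its words are. For Reed--Solomon codes of length $n$ and rate $\rho$, this was proved up to the Johnson radius in \cite{BCIKS20}, and conjectured there up to the capacity $1-\rho$. In large characteristic, Jeronimo \cite{Jer26}, building on \cite{BCPZZ26}, showed that at any fixed distance $\eta$ below capacity a line that is not entirely close has at most $n^{O_{\rho,\eta}(1)}$ close points. This bound is informative only when the field is larger still. Many proof systems instead evaluate on a subgroup of small index in a prime field, such as the one with $p=15\cdot2^{27}+1$, and draw $z$ from an extension of small degree. We ask whether such codes have any proximity gap near capacity as $p$ grows.

In characteristic two, failure at constant $\eta$ is known \cite{BCHKS25}. On subgroups of prime fields, Kambir\'e \cite{Kam26} and Krachun, Kazanin and Hab\"ock \cite{KKH26} construct lines with $2^{\Theta(1/\eta)}$ close points. This is a large power of $n$ when $\eta=\Theta(1/\log n)$, but only a constant when $\eta$ is fixed. The counting argument of Crites and Stewart \cite{CS25} likewise needs $\eta=O(1/\log p)$. The closest work to ours is that of Alrabiah, Goyal and Guruswami \cite{AGG26} on list decoding. For infinitely many primes they find lists of size $\Omega_\ell(n^\ell)$ at $\eta=\Omega(1/\ell^2)$ in the full-length code of rate $\Theta(1/\ell)$. The averaging argument of \cite{CS25,BCHKS25} turns these lists into lines for the full-length code, but it guarantees only that a fraction about $1/n$ of the points are close.

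We show that at constant $\eta$ \emph{all points but one} of a line can be close. This holds at every rate, for every index $M$, and over $\F_q$ with $q=p^e$ for every $e\ge1$, provided that $p$ is large and $n$ is divisible by a suitable constant power of two. The distance below capacity is $\Omega_\rho((Me)^{-2})$, and the exceptional point has distance at least $1-\rho-1/n$ from the code. So the gap cannot be restored by allowing a constant error probability, or a constant loss in the radius that keeps it below $1-\rho$. Taking $e>c$ also excludes, on these subgroups, every bound $B(\rho,\eta)\,n^c$ on the number of close points with $c$ an absolute constant. The distance must tend to zero as $e$ grows, by \cite{Jer26} (see \cite[Theorem~1.2]{HKS26}).

The proof has a coding-theoretic part and a number-theoretic part. The first uses two ideas of \cite{AGG26}: moving a multiplicative subgroup by a polynomial of low degree preserves its first power sums, and several moved copies can be combined if they overlap little. We choose polynomials whose values lie in a prescribed subgroup. We pass to a line by introducing a pole $\alpha\in\F_q$, as in \cite{CW07,CS25,BCHKS25}. The second part is the main new step. Where \cite{Kam26} shows that many sums of roots of unity are distinct, we show that certain products take every value in $\F_q^\times$. Cheng and Wan \cite{CW07} obtained such a covering for products of linear factors from Weil's bound. Our factors have degree proportional to $p$, where that bound is trivial. We get around this by writing them as values of a unit on a curve of small genus.

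We do not reach constant $\eta$ in the regime of \cite{Kam26}, where $p$ is a large power of $n$: our distance beats the order $1/\log n$ only when $Me=o(\sqrt{\log n})$. For each $\rho,M,e$ the theorem applies to infinitely many primes. It covers every large prime $M2^a+1$ with $n=2^a$, but primes of this special form are not known to be infinite in number. Finally, the constants are too small to affect parameters in current use.

\section{Statement of the Result and Proof}

We write $\RS[\F,\cD,k]$ for the evaluations on $\cD$ of the polynomials over $\F$ of degree less than $k$. The relative Hamming distance is $\Delta$, and $\Delta([f,g],\cC^2)$ is the distance of the pair $[f,g]$ from the interleaved code. Logarithms are natural.

\begin{proofbox}
\begin{theorem}\label{thm:main}
For every $\rho\in(0,1)$ there is a constant $p_0(\rho)$, and for all integers $M,e\ge1$ there is a power of two
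\[
s=s(\rho,M,e)\le\frac{2^{17}(Me)^2}{\rho(1-\rho)^3},
\]
with the following property. Let $p=Mn+1$ be a prime such that $p\ge p_0(\rho)$, $\log p\ge(Me)^2$ and $s\mid n$. Let $\cD\subseteq\F_p^\times$ be the subgroup of order $n$, and put
\[
q=p^e,\qquad k=\lfloor\rho n\rfloor,\qquad \cC=\RS[\F_q,\cD,k],\qquad
\delta=1-\frac kn-\frac1{2s}.
\]
Then there are $f,g\in\F_q^{\cD}$ such that:
\begin{itemize}
\item $\Delta(f+zg,\cC)\le\delta$ for every $z\in\F_q\setminus\{0\}$.
\item $\Delta([f,g],\cC^2)\ge\Delta(f,\cC)\ge1-\frac{k+1}{n}>\delta$. If $e\ge2$, then $\Delta(f,\cC)=1-\frac kn$.
\end{itemize}
\end{theorem}
\end{proofbox}

For fixed $\rho,M,e$ the hypotheses hold for all large primes $p\equiv1\pmod{Ms}$, and there are infinitely many of these by Dirichlet's theorem.

\medskip
\noindent\textbf{Setting parameters.}
The following integers depend only on $\rho$, $M$ and $e$.
\begin{itemize}
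\item $b$ is the least power of two with $b\ge2/(1-\rho)$, and $m:=bM$. The varying part of each agreement set will consist of $m$-th powers.
\item $\ell:=3e+3$ is the number of factors needed to cover $\F_q^\times$.
\item $R$ is the least power of two with $R\ge8\ell^2m^2/\rho$. It controls the overlap between the factors.
\item $s:=2bR$.
\end{itemize}
Since $b<4/(1-\rho)$ and $\ell\le6e$, we have $s<32b^3\ell^2M^2/\rho\le2^{17}(Me)^2/(\rho(1-\rho)^3)$. Given $p$ as in the theorem, define the integers
\[
d:=\frac ns,\qquad t:=\frac{p-1}{R}.
\]
They satisfy
\begin{equation}\label{eq:param}
t=2md,\qquad (1-\delta)n=k+\frac d2,\qquad d\le\ell t=\frac{\ell Mn}{R}\le\frac{\rho n}{8}.
\end{equation}
Note that $m$ and $t$ are even, that $4\mid R$, and that $m$ divides $p-1$. The hypothesis $\log p\ge(Me)^2$ gives $R=O_\rho(\log p)$ and $me=O_\rho(\sqrt{\log p})$, so
\begin{equation}\label{eq:small}
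\ell,\quad m,\quad R,\quad (2R)^{me}\qquad\text{are all }p^{o(1)}.
\end{equation}
Here and below, $o(1)$ and ``for large $p$'' are uniform in $M$ and $e$. The finitely many requirements that $p$ be large define $p_0(\rho)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first build the line and reduce the theorem to two claims, one about roots and one about products. Both claims are then proved by counting points on curves.

\medskip
\noindent\textbf{Constructing the Counterexample.}
Let $G$ be the group of $m$-th powers in $\F_p^\times$. It is a subgroup of $\cD$ of order $n/b$. Fix $\zeta\in\F_p^\times$ of order $4$ and let
\[
H:=\{y\in\F_p: y^t=\zeta\}.
\]
Since $\zeta^R=1$, the set $H$ is a coset of the group of $R$-th powers, and $|H|=t$. For $\lambda\in\F_p^\times$ define
\[
A_\lambda(X):=\prod_{y\in H}\Bigl(X-\bigl(1+\lambda(y^2-y)\bigr)^m\Bigr)\in\F_p[X].
\]
Its roots lie in $G\cup\{0\}$. We have $\sum_{y\in H}y^i=0$ for $0<i<t$. For $0<j<d$, the expression $(1+\lambda(y^2-y))^{mj}$ is a polynomial in $y$ of degree $2mj<t$ with constant term $1$, so its sum over $H$ is $t$. Thus the roots of $A_\lambda$ and of $(X-1)^t$ have the same first $d-1$ power sums. As $d<p$, Newton's identities give $\deg(A_\lambda-(X-1)^t)\le t-d$. Hence, for all $\lambda_1,\dots,\lambda_\ell\in\F_p^\times$,
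\begin{equation}\label{eq:top}
\deg\bigl(A_{\lambda_1}\cdots A_{\lambda_\ell}-(X-1)^{\ell t}\bigr)\le\ell t-d.
\end{equation}

Next we choose the pole. If $e\ge2$, let $\beta$ be a generator of $\F_q^\times$. If $e=1$, let $\beta\in\F_{p^2}^\times$ satisfy $\beta^p=-\beta$. In both cases
\[
\alpha:=\beta^m
\]
lies in $\F_q$, because $m$ is even. When $e\ge2$ we have $m(p-1)<q-1$, so $\alpha\notin\F_p$.

By \eqref{eq:param}, $0\le k+d-\ell t\le k$ for large $p$. Also $|\cD\setminus G|\ge(1+\rho)n/2\ge k+1$. We can therefore fix a monic polynomial $\Pi\in\F_p[X]$ of degree $k+d-\ell t$ whose roots are distinct and lie in $\cD\setminus(G\cup\{\alpha\})$. Put $Y(X):=\Pi(X)(X-1)^{\ell t}$, and for $x\in\cD\setminus\{\alpha\}$ define
\[
f(x):=\frac1{x-\alpha},\qquad g(x):=\frac{Y(x)-Y(\alpha)}{x-\alpha}.
\]
If $\alpha\in\cD$, which can only happen for $e=1$, set $f(\alpha)=g(\alpha)=0$.

If $\deg F<k$, then $(X-\alpha)F(X)-1$ is a nonzero polynomial of degree at most $k$. So $F$ agrees with $f$ on at most $k$ points of $\cD\setminus\{\alpha\}$, and $\Delta(f,\cC)\ge1-(k+1)/n$. This exceeds $\delta$ because $d>2$. For $e\ge2$ the point $\alpha$ is not in $\cD$, and interpolation at $k$ points shows that $\Delta(f,\cC)=1-k/n$. The inequality $\Delta([f,g],\cC^2)\ge\Delta(f,\cC)$ is immediate, so the second assertion of the theorem holds.

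For the first assertion, let $\kappa(\lambda):=(1-\lambda/4)^m$. Call a tuple $(\lambda_1,\dots,\lambda_\ell)\in(\F_p^\times)^\ell$ \emph{good} if $\kappa(\lambda_1),\dots,\kappa(\lambda_\ell)$ are distinct and different from $0$ and $1$.

\begin{claim}\label{cl:roots}
For every good tuple, $A_{\lambda_1}\cdots A_{\lambda_\ell}$ has at least $\ell t-d/2$ distinct roots in $G$.
\end{claim}

\begin{claim}\label{cl:products}
Every element of $\F_q^\times$ equals $A_{\lambda_1}(\alpha)\cdots A_{\lambda_\ell}(\alpha)$ for some good tuple.
\end{claim}

Assume both claims and let $z\in\F_q^\times$. Since $\Pi(\alpha)\ne0$, Claim~\ref{cl:products} provides a good tuple for which $P:=\Pi A_{\lambda_1}\cdots A_{\lambda_\ell}$ satisfies $P(\alpha)=1/z$. By \eqref{eq:top}, the polynomial $F:=Y-P$ has degree at most $k$. Every root $x\in\cD$ of $P$ is different from $\alpha$ and satisfies $Y(x)=F(x)$, so
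\[
f(x)+zg(x)=z\,\frac{P(\alpha)+Y(x)-Y(\alpha)}{x-\alpha}=z\,\frac{F(x)-F(\alpha)}{x-\alpha}.
\]
The right side is a polynomial in $x$ of degree less than $k$. By Claim~\ref{cl:roots} and the choice of $\Pi$, the number of distinct roots of $P$ in $\cD$ is at least
\[
(k+d-\ell t)+(\ell t-d/2)=(1-\delta)n.
\]
Therefore $\Delta(f+zg,\cC)\le\delta$. It remains to prove the claims.

\medskip
\noindent\textbf{Counting the Number of Roots.}
Both claims use the next lemma. It is an instance of the classical method of comparing critical values in equations with separated variables \cite{DLS61}.

\begin{lemma}\label{lem:irr}
Let $p>2R$. For $i=1,\dots,r$ let $\varphi_i(V)=\mu_i(V^{2R}-V^R)+\nu_i$, where $\mu_i,\nu_i\in\Fbar$ and $\mu_i\ne0$, and put $\theta_i:=\nu_i-\mu_i/4$. Suppose that $\theta_i\notin\{\nu_j,\theta_j\}$ whenever $i\ne j$. Then the affine curve $\varphi_1(V_1)=\dots=\varphi_r(V_r)$ is irreducible over $\Fbar$.
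\end{lemma}

\begin{proof}
Let $T$ denote the common value of the $\varphi_i(V_i)$, and let $\Gamma$ be the Galois group of $\prod_i(\varphi_i(V)-T)$ over $\Fbar(T)$. The curve is finite and flat over the $T$-line. It thus suffices to show that $\Gamma$ is transitive on $Z_1\times\dots\times Z_r$, where $Z_i$ is the set of roots of $\varphi_i(V)-T$. Since $|Z_i|=2R<p$, the order of $\Gamma$ is prime to $p$, and all ramification is tame.

We have $\varphi_i'=\mu_iRV^{R-1}(2V^R-1)$, so $\varphi_i$ is branched only over $\nu_i$, $\theta_i$ and $\infty$. Let $N_i$ be the normal subgroup of $\Gamma$ generated by the inertia groups above $T=\theta_i$. By hypothesis, $N_i$ acts trivially on $Z_j$ for $j\ne i$. We are done once we know that it is transitive on $Z_i$.

Fix $v\in Z_i$ with stabilizer $\Gamma_v$, and let $K\subseteq\Fbar(v)$ be the fixed field of $N_i\Gamma_v$. Then $K/\Fbar(T)$ is tame and unramified outside $\nu_i$ and $\infty$. By the Riemann--Hurwitz formula it is totally ramified above $\nu_i$. But the place $v=1$ of $\Fbar(v)$ lies above $\nu_i$ and is unramified. Hence $K=\Fbar(T)$, that is, $N_i\Gamma_v=\Gamma$. As $\Gamma$ is transitive on $Z_i$, so is $N_i$.
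\end{proof}

To prove Claim~\ref{cl:roots}, fix a good tuple. The $\ell t$ roots of $A_{\lambda_1}\cdots A_{\lambda_\ell}$ are indexed by pairs $(i,y)$ with $y\in H$. If two different pairs $(i,y)$ and $(j,y')$ give the same root, then
\begin{equation}\label{eq:collision}
1+\lambda_i(y^2-y)=\xi\bigl(1+\lambda_j(y'^2-y')\bigr)
\end{equation}
for some $\xi\in\F_p$ with $\xi^m=1$. Fix $i,j,\xi$ and an element $y_0\in H$, and substitute $y=y_0V_1^R$ and $y'=y_0V_2^R$. Each solution in $H\times H$ gives $R^2$ points $(V_1,V_2)\in\F_p^2$.

Suppose that $i\ne j$ or $\xi\ne1$. After rescaling $V_1,V_2$ over $\Fbar$, equation \eqref{eq:collision} has the form of Lemma~\ref{lem:irr}, with
\[
\nu_1=1,\qquad\theta_1=1-\lambda_i/4,\qquad\nu_2=\xi,\qquad\theta_2=\xi(1-\lambda_j/4).
\]
The $m$-th powers of these numbers are $1,\kappa(\lambda_i),1,\kappa(\lambda_j)$. Goodness gives $\theta_1\ne\nu_2$ and $\theta_2\ne\nu_1$, and also $\theta_1\ne\theta_2$ when $i\ne j$. When $i=j$, we have $\theta_2=\xi\theta_1\ne\theta_1$ because $\theta_1\ne0$. So the curve is absolutely irreducible. In the remaining case $i=j$ and $\xi=1$, the condition $y\ne y'$ turns \eqref{eq:collision} into $y+y'=1$. This gives the Fermat curve $y_0(V_1^R+V_2^R)=1$, which is also absolutely irreducible.

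An absolutely irreducible plane curve over $\F_p$ of degree at most $2R$, singular or not, has at most $p+1+(2R)^2\sqrt p$ rational points \cite{AP96}. By \eqref{eq:small} this is at most $2p$ for large $p$. Summing over $i,j,\xi$, the number of unordered pairs of indices that give the same root is at most
\[
\frac12\,\ell^2m\cdot\frac{2p}{R^2}\le\frac{p}{8mR}=\frac{p}{p-1}\cdot\frac d4 .
\]
After discarding repeated roots and the possible root $0$, at least $\ell t-\frac{p}{p-1}\cdot\frac d4-1\ge\ell t-\frac d2$ roots remain. This proves Claim~\ref{cl:roots}.

\medskip
\noindent\textbf{Counting the Number of Products.}
We need Weil's theorem for a sum over $\F_p$-points in which the character belongs to an extension field. We use it in the following form \cite{Wei48}, \cite[\S\S1, 3]{Del77}.

\begin{proofbox}
Let $U$ be a smooth, geometrically irreducible affine curve over $\F_p$. Suppose that its smooth completion has genus $g_U$ and has $n_U$ geometric points outside $U$. Put $W:=(2g_U-1+n_U)\sqrt p$. Then $\bigl||U(\F_p)|-p\bigr|\le W$.

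Further, let $q'=p^E$, and let $u$ be an invertible regular function on $U$ defined over $\F_{q'}$. For $i\in\mathbb Z/E\mathbb Z$, let $u_i$ be obtained by raising the coefficients of $u$ to the power $p^i$, and put $u^*:=\prod_{i=0}^{E-1}u_{-i}^{\,p^i}$. If the order of $u^*$ at some geometric point of the completion is not divisible by $q'-1$, then every character $\Psi$ of $\F_{q'}^\times$ of order $q'-1$ satisfies
\[
\Bigl|\sum_{x\in U(\F_p)}\Psi(u(x))\Bigr|\le W.
\]
\end{proofbox}

To connect this with the usual statement, view $(u_i)_i$ as an $\F_p$-morphism from $U$ to the torus $\mathrm{Res}_{\F_{q'}/\F_p}\mathbb G_m$, and pull back the Lang covering. The result has Galois group $\F_{q'}^\times$, and its Frobenius element at $x\in U(\F_p)$ is $u(x)$. Over $\Fbar$ its equations are $T_{i-1}^p/T_i=u_i$, which reduce to $T_0^{q'-1}=u^*$. So $\Psi$ defines a tame character that is geometrically nontrivial. Its $L$-function on $U$ is a polynomial of degree $2g_U-2+n_U$ with reciprocal roots of absolute value at most $\sqrt p$.

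\medskip
\noindent\emph{Step 1: factoring $A_\lambda(\alpha)$.}
Let $\omega\in\F_p^\times$ have order $m$, and put $\gamma_j:=\omega^j\beta-1$ for $1\le j\le m$. Let $Q(X):=\prod_{y\in H}(X-y^2+y)\in\F_p[X]$. Since $m$ is even, $\alpha-X^m=-\prod_j(\omega^j\beta-X)$. Since $t$ is even, it follows that
\begin{equation}\label{eq:factor}
A_{1/a}(\alpha)=\prod_{j=1}^mQ(a\gamma_j)\qquad\text{for all }a\in\F_p\text{ with }a^t=1.
\end{equation}
The factorization $X^2-X-y^2+y=-(X-y)((1-X)-y)$ also gives
\begin{equation}\label{eq:Q}
Q(X^2-X)=(X^t-\zeta)\bigl((1-X)^t-\zeta\bigr).
\end{equation}

If $e\ge2$, let $E:=e$ and $J:=\{1,\dots,m\}$. If $e=1$, let $E:=2$ and $J:=\{1,\dots,m/2\}$. Put $q':=p^E$. The $me$ elements
\[
\gamma_{j,i}:=\gamma_j^{p^i}\in\F_{q'}\qquad(j\in J,\ i\in\mathbb Z/E\mathbb Z)
\]
are distinct. For $e=1$ this holds because $\gamma_j^p=\gamma_{j+m/2}$. For $e\ge2$, a coincidence would force $q-1$ to divide $m(p^i-1)$ for some $0<i<e$, which is impossible as $m<p$. In particular, no $\gamma_{j,i}$ lies in $\F_p$.

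\medskip
\noindent\emph{Step 2: a curve of small genus.}
We restrict attention to those $a$ for which each $a\gamma_j$ has the form $y^2-y$ with $y$ an $R$-th power in $\F_{q'}$. Consider the conditions
\[
v_j^{2R}-v_j^R=a\gamma_j,\qquad a\ne0,\qquad \mathrm{Norm}_{\F_{q'}/\F_p}(1+4a\gamma_j)\ne0\qquad(j\in J),
\]
in unknowns $a\in\F_p$ and $v_j\in\F_{q'}$. Written in a basis of $\F_{q'}$ over $\F_p$, they define an affine variety $U$ over $\F_p$. Over $\F_{q'}$, the coordinates of $v_j$ can be replaced by the $E$ conjugate linear forms $v_{j,i}$ that take the values $v_j^{p^i}$ on $U(\F_p)$. Raising coefficients to the power $p$ sends $v_{j,i}$ to $v_{j,i+1}$. In these coordinates $U$ is given by
\begin{equation}\label{eq:U}
v_{j,i}^{2R}-v_{j,i}^R=a\gamma_{j,i},\qquad a\ne0,\qquad a\ne-\frac1{4\gamma_{j,i}}\qquad(j\in J,\ i\in\mathbb Z/E\mathbb Z).
\end{equation}

Thus $a$ makes $U$ a tame \'etale covering, of degree $N:=(2R)^{me}$, of the projective line with $me+2$ points removed. Lemma~\ref{lem:irr} applies to the polynomials $\gamma_{j,i}^{-1}(V^{2R}-V^R)$, since all their values $\nu$ are zero and their values $\theta=-1/(4\gamma_{j,i})$ are distinct and nonzero. So $U$ is a smooth, geometrically irreducible curve. The Riemann--Hurwitz formula gives $2g_U-2+n_U=meN$, and by \eqref{eq:small},
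\[
W=(meN+1)\sqrt p=p^{1/2+o(1)}.
\]

\medskip
\noindent\emph{Step 3: a unit on the curve.}
Define functions on $U$ by
\[
y_{j,i}:=v_{j,i}^R,\qquad w_{j,i}:=\frac{v_{j,i+1}}{v_{j,i}},\qquad
h_i:=\prod_{j\in J}(w_{j,i}-\zeta)\Bigl(\frac{\gamma_{j,i}^t}{w_{j,i}}-\zeta\Bigr).
\]
They are regular because $a\ne0$ forces $v_{j,i}\ne0$. The $h_i$ are the conjugates of $h:=h_0$.

We check that $h_i$ has no zero on $U$. If $w_{j,i}=\zeta$, then taking $R$-th powers gives $y_{j,i+1}=y_{j,i}$. If $w_{j,i}=\gamma_{j,i}^t/\zeta$, then taking $R$-th powers gives $y_{j,i+1}/y_{j,i}=\gamma_{j,i+1}/\gamma_{j,i}$. Together with $y_{j,i}(y_{j,i}-1)=a\gamma_{j,i}$ and the same equation for $i+1$, this again gives $y_{j,i+1}=y_{j,i}$. In both cases $a\gamma_{j,i+1}=a\gamma_{j,i}$, contrary to Step~1.

Let $U_0:=\{x\in U(\F_p):a(x)^t=1\}$. At a point of $U_0$, the value $y=y_{j,0}$ satisfies
\[
y^2-y=a\gamma_j,\qquad y^t=v_j^{p-1}=w_{j,0},\qquad(1-y)^t=\Bigl(\frac{-a\gamma_j}{y}\Bigr)^t=\frac{\gamma_j^t}{w_{j,0}}.
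\]
By \eqref{eq:Q}, we get $h(x)=\prod_{j\in J}Q(a(x)\gamma_j)$. Comparing with \eqref{eq:factor}, for all $x\in U_0$,
\begin{equation}\label{eq:value}
A_{1/a(x)}(\alpha)=
\begin{cases}
h(x)&\text{if }e\ge2,\\
h(x)^{p+1}&\text{if }e=1.
\end{cases}
\end{equation}

\medskip
\noindent\emph{Step 4: cancellation for every character.}
The $R$-th roots of unity are simple roots of $V^{2R}-V^R$. Hence any assignment of $R$-th roots of unity to the $v_{j,i}$ at $a=0$ extends uniquely to a solution of the equations in \eqref{eq:U} by power series in $a$. It defines a geometric point of the completion of $U$ at which $a$ is a uniformizer. We use two such points. At $x_0$, all $v_{j,i}$ equal $1$. At $x_1$, we take $v_{1,1}=\zeta$ and all other $v_{j,i}$ equal to $1$.

At both points $w_{j,i}^R=1$, whereas $(\gamma_{j,i}^t)^R=\gamma_{j,i}^{p-1}\ne1$. So none of the factors $\gamma_{j,i}^t/w_{j,i}-\zeta$ vanishes there. At $x_0$, every $w_{j,i}$ equals $1$, and so every $h_i$ has order $0$. At $x_1$, we have $w_{1,0}=\zeta$ and $w_{1,1}=\zeta^{-1}\ne\zeta$, and all other $w_{j,i}$ equal $1$. The only factor that vanishes is $w_{1,0}-\zeta$. Its zero is simple, because $y_{j,i}=1+\gamma_{j,i}a+O(a^2)$ gives
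\[
w_{1,0}^R=1+(\gamma_{1,1}-\gamma_{1,0})a+O(a^2).
\]
So at $x_1$ the function $h_0$ has order $1$ and the other $h_i$ have order $0$.

Let $\chi$ be a character of $\F_p^\times$ and $\psi$ a character of $\F_{q'}^\times$, not both trivial. Fix $\Psi$ of order $q'-1$ and write $\chi=\Psi^{c_1}|_{\F_p^\times}$ and $\psi=\Psi^{c_2}$. On $U(\F_p)$ we then have $\chi(a)\psi(h)=\Psi(u)$, where $u:=a^{c_1}h^{c_2}$. The orders of $u^*$ at $x_0$ and $x_1$ are
\[
c_1\frac{q'-1}{p-1}\qquad\text{and}\qquad c_1\frac{q'-1}{p-1}+c_2.
\]
If both were divisible by $q'-1$, both characters would be trivial. Weil's theorem therefore gives
\[
\Bigl|\sum_{x\in U(\F_p)}\chi(a(x))\,\psi(h(x))\Bigr|\le W.
\]
The indicator of $a^t=1$ is the average of $\chi(a)$ over the $R$ characters with $\chi^R=1$. Consequently, for large $p$,
\begin{equation}\label{eq:U0}
|U_0|\ge\frac pR-W\ge\frac p{2R},\qquad
\Bigl|\sum_{x\in U_0}\psi(h(x))\Bigr|\le W\quad\text{for every }\psi\ne1.
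\end{equation}

\medskip
\noindent\emph{Step 5: covering $\F_q^\times$ with good tuples.}
Choose $x\in U_0$ uniformly at random and put $\lambda:=1/a(x)$. By \eqref{eq:value}, $A_\lambda(\alpha)\in\F_q^\times$. Each value of $\lambda$ comes from at most $N$ points. Hence \eqref{eq:small}, \eqref{eq:value} and \eqref{eq:U0} give, for large $p$,
\begin{equation}\label{eq:bias}
\max_{c}\Pr[\lambda=c]\le\frac{2RN}{p}\le p^{-1/2},\qquad
\bigl|\mathbb E\,\psi(A_\lambda(\alpha))\bigr|\le\frac{2RW}{p}\le p^{-1/3}
\end{equation}
for every nontrivial character $\psi$ of $\F_q^\times$. For $e=1$ we have used that the norm $\F_{p^2}^\times\to\F_p^\times$ is surjective, so that $\psi$ composed with the norm is nontrivial.

Let $\lambda_1,\dots,\lambda_\ell$ be independent copies of $\lambda$. For $\tau\in\F_q^\times$ and any set $I$ of at least $\ell-2=3e+1$ indices, orthogonality of characters and \eqref{eq:bias} give
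\begin{equation}\label{eq:equi}
\Bigl|(q-1)\Pr\Bigl[\prod_{i\in I}A_{\lambda_i}(\alpha)=\tau\Bigr]-1\Bigr|\le q\,p^{-(3e+1)/3}=p^{-1/3}\le\frac12.
\end{equation}
In particular, the product of all $\ell$ factors equals $\tau$ with probability at least $1/(2(q-1))$.

For $i<j$, let $\mathcal B_{ij}$ be the event that $\kappa(\lambda_i)=\kappa(\lambda_j)$ or that one of these two values is $0$ or $1$. A tuple that is not good lies in some $\mathcal B_{ij}$. The map $\kappa$ is at most $m$-to-one and has one zero, so \eqref{eq:bias} gives $\Pr[\mathcal B_{ij}]\le(3m+2)p^{-1/2}$. Now condition on $\lambda_i$ and $\lambda_j$. By \eqref{eq:equi} for the other $\ell-2$ indices, the full product equals $\tau$ with conditional probability at most $2/(q-1)$. Summing over $i<j$,
\[
\Pr\Bigl[\prod_{i=1}^\ell A_{\lambda_i}(\alpha)=\tau\text{ and the tuple is not good}\Bigr]
\le\frac{\ell^2(3m+2)p^{-1/2}}{q-1}<\frac1{2(q-1)}
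\]
for large $p$, by \eqref{eq:small}. So some good tuple has product $\tau$. This proves Claim~\ref{cl:products}, and with it the theorem.
\end{proof}

\end{document}
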